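# A Sparse Eigenvalue Threshold for Differentially Private Gradient Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much restricted curvature a private gradient method needs to estimate an $s^*$-sparse parameter from $n$ examples in dimension $d$. The losses are Lipschitz on a Euclidean ball. Their average has condition number at most $\kappa$ along $s$-sparse directions and a small gradient at the parameter. Wang and Gu (2019) showed that, once $s\gtrsim\kappa^2s^*$, noisy hard thresholding has error logarithmic in $d$ under $\rho$-zero-concentrated differential privacy. We locate the threshold for such a guarantee at $s=\kappa s^*/4$, up to an additive $3s^*$.

Suppose that $2s^*\le s\le\kappa s^*/4$, with $s/s^*$ fixed and $d/s^*$ large. Then every method that composes private releases of gradient information, at one point of the ball at a time, needs $n^2\rho\ge e^{\Omega(s^*)}$ to improve noticeably on the zero estimator. This holds with unlimited iterations and computation. The losses in this example are not convex along all dense directions. For convex quadratic objectives, $\rho\le1$ and large $n$, the error must still be at least linear in $d$. If instead $s\ge(\kappa/4+3)s^*$, a polynomial-time noisy gradient method attains the logarithmic rate. Private exhaustive search is accurate for every $s\ge2s^*$, so the obstruction comes from gradient perturbation and not from privacy itself.

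## 1 Introduction

When a model has more parameters than there are observations, sparsity is a standard way to make estimation possible. Given a dataset $S=\{z_1,\dots,z_n\}$, one estimates a parameter $\theta^*\in\mathbb R^d$ with at most $s^*$ nonzero entries through the problem

$$\min_\theta\ L_S(\theta):=\frac1n\sum_{i=1}^n\ell(\theta;z_i)\quad\text{subject to}\quad\|\theta\|_0\le s. \tag{1.1}$$

The usual assumption is that the curvature of $L_S$ lies in $[\mu,\beta]$ along all $s$-sparse directions. We call $s$ the *order* of this assumption and write $\kappa=\beta/\mu$. Order $2s^*$ already makes an $s^*$-sparse stationary point unique.

If the examples describe individuals, the estimator should also reveal little about any one of them. We use the following notion of privacy.

**Definition 1.1** (zCDP [Bun and Steinke, 2016]). A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\alpha\rho$ for all $\alpha>1$ and all $S,S'$ that differ in one example. Here $D_\alpha$ is the Rényi divergence.

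Early private methods search over supports [Kifer *et al.*, 2012]. The DP-IGHT algorithm of [Wang and Gu, 2019] replaces the search by noisy gradient steps and hard thresholding. For $G$-Lipschitz losses with $\|\nabla L_S(\theta^*)\|_\infty\le\varepsilon$, their Theorem 5.4 gives

$$\mathbb E\|\hat\theta-\theta^*\|^2=\widetilde O\Big(\frac{\kappa^2s^*\varepsilon^2}{\mu^2}+\frac{\kappa^3G^2s^*\log d}{\mu^2n^2\rho}\Big)\quad\text{if } s\ge C\kappa^2s^*. \tag{1.2}$$

Avoiding the search thus raises the required order from $2s^*$ to $C\kappa^2s^*$. We ask how much of this increase is unavoidable. Our contributions, for losses on a Euclidean ball, are as follows.

- For $2s^*\le s\le\kappa s^*/4$, we prove a lower bound for every gradient perturbation method (Definition 4.1) that queries one point per round. With $s/s^*$ fixed and $d$ large enough, its worst-case error is at least of order $(G/\mu)^2(n^2\rho)^{-O(1/s^*)}$.
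- In the same range, for $\rho\le1$ and large $n$, even convex quadratic objectives force error $\Omega(G^2d/(\mu^2n^2\rho))$.
- For $s\ge(\kappa/4+3)s^*$, we give a polynomial-time gradient perturbation method that achieves (1.2). Hence the constant $1/4$ is exact.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\ell_i=\ell(\cdot;z_i)$ and $r=s/s^*$. For $A\subseteq[d]$, $\mathbf 1_A$ is its indicator vector, and $y_A$ is $y$ with the entries outside $A$ set to zero. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude. The letters $c,C$ denote positive universal constants.

## 2 Related Work

Private sparse learning has been approached through support selection [Kifer *et al.*, 2012], Frank–Wolfe steps [Talwar *et al.*, 2015], noisy thresholding [Wang and Gu, 2019; Cai *et al.*, 2021] and knowledge transfer [Wang and Gu, 2020]. Lower bounds for all private algorithms are known for estimation [Cai *et al.*, 2021; 2023] and support recovery [Gu and Cai, 2026]. They are polylogarithmic in $d$ and do not identify the order of curvature that an algorithm needs. [Menart and Nikolov, 2025] study optimizers that reach gradients through a private oracle, as we do, and bound their running time on dense convex problems.

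Without privacy, the factor $\kappa^2$ of hard thresholding [Jain *et al.*, 2014] has been reduced to $O(\kappa)$ by modified thresholding [Liu and Barber, 2020] and adaptive regularization [Axiotis and Sviridenko, 2022]. Under a Small-Set Expansion hypothesis, [Lin *et al.*, 2026] show that polynomial-time algorithms cannot match the best $s^*$-sparse objective value using $O(\kappa^{1-\gamma}s^*)$ coordinates, for any fixed $\gamma>0$. Our lower bounds concern parameter error, allow dense outputs and use no complexity assumption. They restrict access to the data instead.

The closest result is that of [Cai and Zhang, 2014] for linear measurements. For $r\ge4/3$, they prove that the sharp restricted isometry condition for $\ell_1$ minimization is $\delta_s<\sqrt{1-1/r}$. In our notation this is $r>(\kappa+1)^2/(4\kappa)$. The constant $1/4$ therefore appears there as the limit of one estimator. We show that it limits all gradient perturbation methods, and that it can be reached for nonquadratic, nonconvex losses. Table 1 summarizes the results.

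| Method | Order $s$ | Error in units of $G^2/\mu^2$ |
|---|---|---|
| DP-IGHT [Wang and Gu, 2019] | $\ge C\kappa^2s^*$ | $\widetilde O(\kappa^3s^*\log d/(n^2\rho))$ |
| Algorithm 1 | $\ge(\kappa/4+3)s^*$ | $O(\kappa^2s^*\log d/(n^2\rho))$ |
| Any gradient perturbation | $\le\kappa s^*/4$ | $\Omega((n^2\rho)^{-O(1/s^*)})$ |
| The same, convex quadratic $L_S$ | $\le\kappa s^*/4$ | $\Omega(d/(n^2\rho))$ |
| Exhaustive search | $\ge2s^*$ | $\widetilde O(s^{*2}/(n^2\rho))$ |

Table 1: Squared error for $\varepsilon=0$ and $n^2\rho\ge1$. The lower bounds assume one query point per round, fixed $r\ge2$ and large enough $d$. The quadratic one also assumes $\rho\le1$ and $n^2\rho\ge d^3/s^{*2}$.

Several of our tools are borrowed. Subtracting a rank-one matrix from the identity is a known source of hard sparse problems [Davies and Gribonval, 2009; Cai and Zhang, 2014; Kelner *et al.*, 2024]. Hiding a bump from an oracle goes back to [Nemirovski and Yudin, 1983], and averaging divergences under a null instance is standard for bandits [Auer *et al.*, 2002]. Our upper bound uses the sparse polytope decomposition of [Cai and Zhang, 2014], quadratic surrogate losses as in [van Erven and Koolen, 2016], and the weighted averaging of [Lacoste-Julien *et al.*, 2012].

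## 3 Preliminaries

A function cannot be Lipschitz and strongly convex along a whole line. We therefore work on a known ball $\Theta=\{\theta:\|\theta\|\le R\}$. All losses are twice continuously differentiable.

**Definition 3.1** (Lipschitz family). A loss family is $G$-Lipschitz if $\|\nabla\ell(\theta;z)\|\le G$ for all $\theta\in\Theta$ and every possible example $z$.

**Definition 3.2** (Sparse eigenvalue condition). $L_S$ satisfies the sparse eigenvalue condition of order $s$ with parameters $0<\mu\le\beta$ if
$$\mu\|v\|^2\le v^\top\nabla^2L_S(\theta)v\le\beta\|v\|^2\qquad\text{for all }\theta\in\Theta,\ \|v\|_0\le s.$$

Together these imply $\mu R\le G$, as one sees by comparing gradients at the two ends of a coordinate axis in $\Theta$.

**Lemma 3.3** ([Bun and Steinke, 2016]).

1. Adding $N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
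2. Budgets add under adaptive composition and are preserved by post-processing.
3. An $\epsilon$-differentially private mechanism is $\epsilon^2/2$-zCDP.
4. If $\mathcal M$ is $\rho$-zCDP and $S,S'$ differ in at most $N$ examples, then $\mathrm{KL}(\mathcal M(S)\|\mathcal M(S'))\le N^2\rho$.

## 4 Algorithmic Framework

We first define the algorithms to which the lower bounds apply. The *record* of example $i$ at $\theta$ is the triple $(\ell_i(\theta),\nabla\ell_i(\theta),\nabla^2\ell_i(\theta))$.

**Definition 4.1** (Gradient perturbation method). A gradient perturbation method of budget $\rho$ and width $B$ runs for an arbitrary finite number of rounds. In round $t$ it uses earlier answers and its own randomness to choose at most $B$ points of $\Theta$, a budget $\rho_t$, and a $\rho_t$-zCDP mechanism. The $i$th input to the mechanism consists of the records of example $i$ at these points, and the method receives the mechanism's answer. The budgets always satisfy $\sum_t\rho_t\le\rho$. The output is any randomized function of the transcript.

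The method is *Gaussian* if $B=1$ and each answer is $\nabla L_S(\theta_t)+N\big(0,\frac{2G^2}{n^2\rho_t}I\big)$.

A method may know the loss family and all parameters. DP-IGHT, with its iterates kept in $\Theta$, is Gaussian. Width one also covers gradient clipping, noisy selection of gradient coordinates and noisy Newton steps, when their privacy costs are composed under zCDP.

Our matching method is Algorithm 1. It queries gradients at soft-thresholded points. Let $k=s-s^*$. For $w\in\mathbb R^d$, set $b=0$ if $\|w\|_0\le k$. Otherwise let $b>0$ be the solution of $\sum_j\min\{1,|w_j|/b\}=k$. Define

$$[\mathcal T_k(w)]_j=\operatorname{sign}(w_j)\max\{|w_j|-b,0\}. \tag{4.1}$$

This vector is $k$-sparse and has norm at most $\|w\|$. For $r>2$ put

$$\omega=1-\frac{(\kappa+1)^2}{4\kappa(r-2)},\qquad\bar\mu=\frac{\beta\mu}{\beta+\mu},\qquad\nu=\frac{\omega\bar\mu}3,\qquad\lambda=\bar\mu-\nu. \tag{4.2}$$

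---

**Algorithm 1** Noisy Gradients at Soft-Thresholded Means

**Input:** $T$ and $\rho$. Set $\sigma^2=2TG^2/(n^2\rho)$, $\alpha=2\nu/(T\sigma^2)$ and $y_1=0$. Let $P_1$ be uniform on the $s^*$-subsets of $[d]$.

**for** $t=1,\dots,T$ **do**

1. Set $w_t=\mathbb E_{A\sim P_t}(y_t)_A$.
2. Set $g_t=\nabla L_S(\mathcal T_k(w_t))$ if $w_t\in\Theta$, and $g_t=2\bar\mu w_t$ otherwise.
3. Draw $\xi_t\sim N(0,\sigma^2I)$ and define $h_t(v)=\langle g_t+\xi_t,v-w_t\rangle+\lambda\|v-w_t\|^2$.
4. Set $P_{t+1}(A)\propto P_t(A)\exp\big(-\alpha t\,h_t((y_t)_A)\big)$.
5. Set $y_{t+1}=y_t-\nabla h_t(y_t)/(\lambda(t+1))$, with each entry clipped to $[-R,R]$.

**Output:** $\hat\theta=\mathcal H_{s^*}(\bar w)$, where $\bar w=\sum_ttw_t/\sum_tt$.

---

Since $h_t$ is separable, $P_t(A)$ is proportional to a product of weights over $j\in A$. Its marginals, and hence $w_t$, can be computed from elementary symmetric polynomials in $O(ds^*)$ arithmetic operations.

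## 5 Main Results

We treat general losses first and convex quadratic objectives afterwards. All results use the assumptions behind (1.2).

**Condition 5.1.** The loss family is $G$-Lipschitz, and $L_S$ satisfies Definition 3.2. The target $\theta^*\in\Theta$ has $\|\theta^*\|_0\le s^*$ and $\|\nabla L_S(\theta^*)\|_\infty\le\varepsilon$.

### 5.1 Results for Generic Losses

**Theorem 5.2.** Let $2\le r\le\kappa/4$ and $Q\ge1$. Put
$$m=\Big\lceil2^{22}r^8(8Q)^{2^{10}r^4/s^*}\Big\rceil,\qquad R=\frac{G}{8\mu m},$$
and suppose that $d\ge ms^*$. There is a loss family with the following property. Consider either

(a) a gradient perturbation method with $Bn^2\rho\le Q$, or

(b) any algorithm, private or not, that sees the data only through the records at no more than $Q$ adaptively chosen points of $\Theta$.

Then there is a dataset satisfying Condition 5.1 with $\varepsilon=0$ and $\|\theta^*\|=R$ on which
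$$\mathbb P\big[\|\hat\theta-\theta^*\|\ge0.98\,\|\theta^*\|\big]\ge\tfrac12.$$

**Remark 5.3.** Fix $r$, and take $B=1$ and $Q=n^2\rho\ge1$. The squared error is at least of order $(G/\mu)^2(n^2\rho)^{-2^{11}r^4/s^*}$. In particular, it remains of the trivial order $G^2/\mu^2$ until $n^2\rho$ is exponential in $s^*$, already in dimension $d=O(s^*)$. The hard dataset consists of $n$ identical examples, so sampling error plays no role. Part (b) covers methods with other privacy analyses, such as subsampling or hidden iterates, provided that they query subexponentially many points.

Slightly above this order, the guarantee (1.2) returns.

**Theorem 5.4.** Suppose that $r>2$, $\omega>0$ and $n^2\rho\ge1$, and let $T=\lceil8s^*(n^2\rho)^2\rceil$. For a $G$-Lipschitz family, Algorithm 1 is a $\rho$-zCDP Gaussian method. Under Condition 5.1,
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{C}{\omega^2\mu^2}\Big(s^*\varepsilon^2+\frac{G^2s^*\log(ed/s^*)}{n^2\rho}\Big).$$

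**Remark 5.5.** If $s\ge(\kappa/4+3)s^*$, then $\omega\ge1/(\kappa+4)$, so the bound is at least as good as (1.2). If $s\ge(\kappa/2+4)s^*$, then $\omega\ge1/2$. Algorithm 1 uses polynomially many iterations, and we do not claim the linear convergence of DP-IGHT.

Below the threshold, private estimation itself remains possible. The next statement uses a variant of the exponential mechanism approach of [Kifer *et al.*, 2012].

**Proposition 5.6.** If $s\ge2s^*$ and $n^2\rho\ge1$, there is a $\rho$-zCDP algorithm that under Condition 5.1 satisfies
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{C}{\mu^2}\Big(s^*\varepsilon^2+\frac{G^2s^{*2}\log^2(3d\kappa n\sqrt\rho)}{n^2\rho}\Big).$$

This algorithm compares exponentially many points in a single private step. By Theorem 5.2, width exponential in $s^*$ is necessary when $r\le\kappa/4$ is fixed, $d/s^*$ is large and $n^2\rho$ is polynomial in $s^*$.

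### 5.2 Results for Convex Quadratic Objectives

The losses in Theorem 5.2 have slightly negative curvature in some dense directions, which Condition 5.1 permits. Convexity does not restore the logarithmic dependence on $d$.

**Theorem 5.7.** Let $2\le r\le\kappa/4$, $n\ge2$ and $\rho\le1$, and let $m$ be an integer with $2^{15}r^4\le m\le d/s^*$. There are a radius $R$ and a loss family with the following property. For every gradient perturbation method of budget $\rho$ and width one, some dataset satisfies Condition 5.1 with $\varepsilon=0$, has $L_S$ convex and quadratic on $\Theta$, and gives
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,\frac{G^2}{\mu^2}\min\Big\{\frac{ms^*}{r^2n^2\rho},\ \frac1{m^2}\Big\}.$$
For Gaussian methods, every individual loss in this dataset can be taken equal to $L_S$.

**Remark 5.8.** Fix $r$ and let $d/s^*$ be large. If $n^2\rho\ge d^3/s^{*2}$, the choice $m=\lfloor d/s^*\rfloor$ gives $\Omega(G^2d/(\mu^2n^2\rho))$. This is the order of error for dense strongly convex problems [Bassily *et al.*, 2014], and it holds even for $s^*=1$. For larger $d$, and $n^2\rho/s^*$ large, the choice $m\asymp(n^2\rho/s^*)^{1/3}$ gives order $(G/\mu)^2(s^*/(n^2\rho))^{2/3}$. One exact gradient at a generic point identifies $\theta^*$ in this example, so the difficulty is caused entirely by the privacy noise.

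## 6 Conclusions

The order $C\kappa^2s^*$ required by DP-IGHT can be lowered to $(\kappa/4+3)s^*$ by another gradient perturbation method. For $\kappa\ge8$, no method of width one retains the guarantee at order $\kappa s^*/4$, although private exhaustive search remains accurate there. The window of length $3s^*$ is left open, and we have not optimized the dependence on $r$. Our lower bounds concern the generic loss class. They make no claim about linear or logistic regression with random designs.

## A Proofs of the Lower Bounds

Let $D\subseteq[d]$ be a union of $s^*$ disjoint blocks of size $m$. Let $A$ contain one uniformly random coordinate from each block, chosen independently. Put
$$u_A=\mathbf 1_A/\sqrt{s^*},\qquad\theta^*=Ru_A,\qquad a=2r\mu.$$
Both constructions remove the curvature in a hidden direction close to $u_A$. They then restore it along sparse directions with a term that does not depend on $A$. Projection onto $\Theta$ cannot increase the error, so we assume $\hat\theta\in\Theta$.

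### A.1 Two Lemmas

**Lemma A.1.** Let $2\le r\le\kappa/4$ and $0\preceq E\preceq u_Au_A^\top+\frac1{8r^2}I$. Then $H=a\big(I-E+\frac1s\mathbf 1_D\mathbf 1_D^\top\big)$ satisfies $\mu\le v^\top Hv\le\beta$ for all $s$-sparse unit vectors $v$.

*Proof.* Since $\langle\mathbf 1_D,v\rangle^2\le s$, we have $v^\top Hv\le2a=4r\mu\le\beta$.

For the lower bound, let $i=|A\cap\operatorname{supp}v|$ and $\gamma=i/s^*\in[0,1]$. By Cauchy–Schwarz we can write $\langle\mathbf 1_A,v\rangle=\sqrt i\,x$ and $\langle\mathbf 1_{D\setminus A},v\rangle=\sqrt{s-i}\,y$ with $x^2+y^2\le1$. Then
$$\langle u_A,v\rangle^2-\tfrac1s\langle\mathbf 1_D,v\rangle^2=\gamma x^2-\big(\sqrt{\gamma/r}\,x+\sqrt{1-\gamma/r}\,y\big)^2.$$
This quadratic form has trace $\gamma-1\le0$ and determinant $-\gamma(1-\gamma/r)\le0$. Its larger eigenvalue is therefore at most $\sqrt{\gamma(1-\gamma/r)}$, which is at most $\sqrt{1-1/r}$ because $r\ge2$. Using $1-\sqrt{1-1/r}\ge\frac1{2r}+\frac1{8r^2}$, we get
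$$v^\top Hv\ge a\Big(1-\sqrt{1-1/r}-\frac1{8r^2}\Big)\ge\frac a{2r}=\mu.\qquad\square$$

**Lemma A.2.** Let $S_0$ and $S_A$ be datasets, with $S_0$ independent of $A$. Suppose that their $i$th records at $\theta$ agree whenever $i>N_A(\theta)$, and that $\mathbb E_AN_A(\theta)^2\le\Gamma$ for all $\theta\in\Theta$. Let $\mathbb P_0$ and $\mathbb P_A$ be the laws of the transcript and output of a gradient perturbation method on these datasets. Then
$$\mathbb E_A\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le B\Gamma\rho.$$

*Proof.* Let $X_t$ be the set of points chosen in round $t$. The two inputs to that round differ in at most $\max_{\theta\in X_t}N_A(\theta)$ entries. The chain rule and Lemma 3.3(4) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le\mathbb E_{\mathbb P_0}\sum_t\rho_t\sum_{\theta\in X_t}N_A(\theta)^2.$$
The law $\mathbb P_0$ does not depend on $A$. Average over $A$ inside the expectation, and use $|X_t|\le B$ and $\sum_t\rho_t\le\rho$. $\square$

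### A.2 Proof of Theorem 5.2

**Construction.** Let $\tau=1/(16r^2)\le1/64$. Since $(1+2\tau)(1-\tau)>1$, there is a smooth function $\phi$ with
$$\phi=0\text{ on }(-\infty,\tau],\qquad0\le\phi''\le1+2\tau,\qquad\phi'(1)=1.$$
The possible examples are a null symbol $0$ and the sets $A$. Their losses are
$$\ell(\theta;0)=\frac a2\|\theta\|^2+\frac a{2s}\big(\langle\mathbf 1_D,\theta\rangle-\sqrt{s^*}R\big)^2,$$
$$\ell(\theta;A)=\ell(\theta;0)-aR^2\phi\big(\langle u_A,\theta\rangle/R\big).$$
Let $S_0$ and $S_A$ consist of $n$ copies of $0$ and of $A$, respectively.

**Condition 5.1 holds for $S_A$.** The Hessian has the form in Lemma A.1 with $E=\phi''u_Au_A^\top$, and $2\tau=1/(8r^2)$. At $\theta^*$ the second term of $\ell(\cdot;0)$ has zero gradient, so
$$\nabla L_{S_A}(\theta^*)=aRu_A-aR\phi'(1)u_A=0.$$
On $\Theta$ we have $0\le\phi'\le1$. Since $|D|/s=m/r$, every gradient has norm at most
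$$2aR+2aRm/r=4\mu R(r+m)\le8\mu mR=G.$$

**A fixed point rarely sees the bump.** Fix $\theta\in\Theta$ and let $J=\{j:|\theta_j|>\tau R/(2\sqrt{s^*})\}$. Then $|J|\le4s^*/\tau^2$ and
$$\langle u_A,\theta\rangle\le\tau R/2+R\sqrt{|A\cap J|/s^*}.$$
Thus $\langle u_A,\theta\rangle>\tau R$ requires $|A\cap J|>x:=\tau^2s^*/4$. The count $|A\cap J|$ is a sum of independent Bernoulli variables, with mean at most $\bar x:=4s^*/(\tau^2m)\le x$. The Chernoff bound $(e\bar x/x)^x$ yields
$$\Pr_A[\langle u_A,\theta\rangle>\tau R]\le\Big(\frac{16e}{\tau^4m}\Big)^{\tau^2s^*/4}\le\Big(\frac{2^{22}r^8}m\Big)^{s^*/(2^{10}r^4)}\le\frac1{8Q}. \tag{A.1}$$
Outside this event, the records of $S_0$ and $S_A$ at $\theta$ coincide.

**Conclusion.** Let $F_A$ be the event $\langle u_A,\hat\theta\rangle>\tau R$. Outside $F_A$, the error is at least $(1-\tau)R\ge0.98R$. It therefore suffices to show $\mathbb E_A\mathbb P_A(F_A)\le1/2$.

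In case (a), apply Lemma A.2 with $N_A(\theta)=n\,\mathbb 1[\langle u_A,\theta\rangle>\tau R]$ and $\Gamma=n^2/(8Q)$. The average divergence is at most $1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. Applying (A.1) to $\hat\theta$ gives $\mathbb E_A\mathbb P_0(F_A)\le1/8$. Hence $\mathbb E_A\mathbb P_A(F_A)\le3/8$.

In case (b), run the algorithm on $S_0$ and $S_A$ with the same randomness. In the run on $S_0$, the queries and output are independent of $A$. By (A.1), with probability at least $1-(Q+1)/(8Q)\ge3/4$, all of these points satisfy $\langle u_A,\theta\rangle\le\tau R$. On that event the two runs coincide and $F_A$ does not occur. $\square$

### A.3 Proof of Theorem 5.7

**The objective.** Let $\bar u=\mathbb E_Au_A=\mathbf 1_D/(m\sqrt{s^*})$ and $v_A=(u_A-\bar u)/\sqrt{1-1/m}$. Then $v_A$ is a unit vector orthogonal to $\mathbf 1_D$, and $\langle u_A,v_A\rangle=\sqrt{1-1/m}$. Independence of the blocks gives, for every $\theta$,
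$$\mathbb E_A\langle v_A,\theta\rangle^2=\frac{\operatorname{Var}_A\langle u_A,\theta\rangle}{1-1/m}\le\frac{\|\theta\|^2}{s^*(m-1)}. \tag{A.2}$$
Set
$$\Delta=\frac G{2na},\qquad R^2=\min\Big\{\frac{\Delta^2s^*(m-1)}{2\rho},\ \frac{G^2}{256\mu^2m^2}\Big\},$$
$$f_0(\theta)=\frac a2\|\theta-R\bar u\|^2+\frac a{2s}\langle\mathbf 1_D,\theta-R\bar u\rangle^2,\qquad f_A(\theta)=f_0(\theta)-\frac a2\langle v_A,\theta\rangle^2.$$

The Hessian $H_A=a(I-v_Av_A^\top+\frac1s\mathbf 1_D\mathbf 1_D^\top)$ is positive semidefinite. Lemma A.1 applies to it, because
$$\|v_Av_A^\top-u_Au_A^\top\|_{\rm op}=m^{-1/2}\le1/(8r^2).$$
Also $\nabla f_A(\theta)=H_A(\theta-R\bar u)$ and $H_Av_A=0$, so $\nabla f_A(\theta^*)=0$. On $\Theta$, the gradients of $f_0$ and $f_A$ have norm at most $2aR(1+m/r)\le8\mu mR\le G/2$. Let every example of $S_0$ have loss $f_0$.

**Gaussian methods.** Let every example of $S_A$ have loss $f_A$. The two mean answers at $\theta_t$ differ by $a\langle v_A,\theta_t\rangle v_A$. Round $t$ therefore contributes divergence $\rho_t\langle v_A,\theta_t\rangle^2/(16\Delta^2)$. Averaging as in Lemma A.2 and using (A.2) gives $\mathbb E_A\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le1/32$.

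**General methods.** We divide the hidden term among the examples, so that a small value of $\langle v_A,\theta\rangle$ affects few of them. For $i\in[n]$, define $\phi_i$ by $\phi_i(0)=\phi_i'(0)=0$ and
$$\phi_i''(x)=\max\big\{0,\ 1-\big||x|/\Delta-(i-1)\big|\big\}.$$
Let example $i$ of $S_A$ have loss $f_0(\theta)-na\,\phi_i(\langle v_A,\theta\rangle)$. This loss is $G$-Lipschitz, since $|\phi_i'|\le\Delta$.

We have $\sum_i\phi_i''(x)=1$ for $|x|\le(n-1)\Delta$, and $(n-1)\Delta\ge G/(8r\mu)\ge R$. Hence $L_{S_A}=f_A$ on $\Theta$.

The function $\phi_i$ and its first two derivatives vanish when $|x|\le(i-2)\Delta$. Lemma A.2 thus applies with $N_A(\theta)=2+|\langle v_A,\theta\rangle|/\Delta$. By (A.2),
$$\mathbb E_A\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le\rho\Big(8+\frac{2R^2}{\Delta^2s^*(m-1)}\Big)\le9.$$

**Conclusion.** Let $F_A$ be the event $\|\hat\theta-Ru_A\|\le R/2$. It implies $\langle v_A,\hat\theta\rangle\ge R/3$. By (A.2), Markov's inequality and $m\ge2^{19}$,
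$$\mathbb E_A\mathbb P_0(F_A)\le9/(m-1)<2\cdot10^{-5}.$$
The Bretagnolle–Huber inequality [Tsybakov, 2009] states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any laws $P,P'$ and event $F$. With Jensen's inequality it gives, in both cases,
$$\mathbb E_A\mathbb P_A(F_A^c)\ge\tfrac12e^{-9}-2\cdot10^{-5}>4\cdot10^{-5}.$$
For some $A$, the expected squared error is therefore at least $10^{-5}R^2$. Substituting $\Delta=G/(4r\mu n)$ proves the theorem. $\square$

## B Proofs of the Upper Bounds

### B.1 The Gradient at a Soft-Thresholded Mean

**Lemma B.1.** Assume Condition 5.1 and $r>2$. Let $P$ be a distribution on $s^*$-subsets of $[d]$ with positive marginals $p_j$, and let $y\in\mathbb R^d$. Put $w=\mathbb E_Py_A$ and $V=\mathbb E_P\|y_A-w\|^2$. If $w\in\Theta$ and $\theta=\mathcal T_k(w)$, then
$$\langle\nabla L_S(\theta)-\nabla L_S(\theta^*),\,w-\theta^*\rangle\ge\bar\mu\|w-\theta^*\|^2-(1-\omega)\bar\mu V.$$

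*Proof.* Suppose first that $b>0$ in (4.1), and let $\pi_j=\min\{1,|w_j|/b\}$. The vector $\pi\in[0,1]^d$ sums to the integer $k$, so it is a convex combination of indicators of $k$-sets. Let $U$ be a random $k$-set with these marginals. It contains $\operatorname{supp}\theta$ almost surely. The vector $\tilde w=\theta+b\,(\operatorname{sign}w)_U$ satisfies
$$\mathbb E\tilde w=w,\qquad\|\tilde w-\theta\|^2=kb^2.$$
If $b=0$, take $U=\operatorname{supp}w$ and $\tilde w=w$, and the same identities hold.

Let $x=\theta-\theta^*$ and $x'=\tilde w-\theta^*$. Both are supported on $U\cup\operatorname{supp}\theta^*$, which has at most $s$ elements. Write $\nabla L_S(\theta)-\nabla L_S(\theta^*)=Hx$, where $H$ is the average Hessian on the segment from $\theta^*$ to $\theta$. The principal submatrix of $H$ on that support has spectrum in $[\mu,\beta]$. With $\delta=(\beta-\mu)/(\beta+\mu)$,
$$\begin{aligned}\langle Hx,x'\rangle&\ge\tfrac{\beta+\mu}2\big(\langle x,x'\rangle-\delta\|x\|\|x'\|\big)\\&\ge\tfrac{\beta+\mu}4\big(2\langle x,x'\rangle-\|x\|^2-\delta^2\|x'\|^2\big)\\&=\bar\mu\|x'\|^2-\tfrac{\beta+\mu}4\|x'-x\|^2.\end{aligned}$$
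Taking expectations over $U$ gives
$$\langle Hx,w-\theta^*\rangle\ge\bar\mu\|w-\theta^*\|^2-\tfrac{\beta+\mu}4kb^2.$$

This finishes the case $b=0$. For $b>0$, use $w_j=p_jy_j$, $|w_j|\ge b\pi_j$, $\sum_jp_j=s^*$ and Cauchy–Schwarz:
$$V=\sum_jw_j^2\Big(\frac1{p_j}-1\Big)\ge b^2\sum_j\pi_j^2\Big(\frac1{p_j}-1\Big)\ge b^2\Big(\frac{k^2}{s^*}-k\Big)=(r-2)kb^2.$$
Finally, $\frac{\beta+\mu}{4(r-2)}=(1-\omega)\bar\mu$ by (4.2). $\square$

### B.2 Proof of Theorem 5.4

The data enter only through at most $T$ noisy gradients, each of sensitivity $2G/n$. Privacy follows from Lemma 3.3.

For utility, let $e_t=\|w_t-\theta^*\|^2$ and $V_t=\mathbb E_{P_t}\|(y_t)_A-w_t\|^2$. Fix an $s^*$-set $A^*\supseteq\operatorname{supp}\theta^*$. We use throughout that $\mu R\le G$, $\|y_t\|_\infty\le R$, $\|g_t\|_\infty\le2G$ and $2\nu\le\lambda\le\mu$.

**Step 1: the surrogate loss at $\theta^*$.** Each $(y_t)_A-\theta^*$ is $2s^*$-sparse. Hence
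$$\|w_t-\theta^*\|_1\le\mathbb E_{P_t}\|(y_t)_A-\theta^*\|_1\le\sqrt{2s^*(e_t+V_t)}.$$
If $w_t\in\Theta$, Lemma B.1 gives
$$\langle g_t,w_t-\theta^*\rangle\ge\bar\mu e_t-(\bar\mu-3\nu)V_t-\varepsilon\sqrt{2s^*(e_t+V_t)}.$$
This also holds if $w_t\notin\Theta$, because the left side then equals $\bar\mu(e_t+\|w_t\|^2-\|\theta^*\|^2)\ge\bar\mu e_t$.

The noise $\xi_t$ is centered and independent of $w_t$. Using $\varepsilon\sqrt{2s^*X}\le\nu X/2+s^*\varepsilon^2/\nu$, we obtain
$$\mathbb E\big[-h_t(\theta^*)+(\lambda-\nu)V_t\big]\ge\frac\nu2\mathbb Ee_t-\frac{s^*\varepsilon^2}\nu. \tag{B.1}$$

**Step 2: the weights.** Let $Z_t$ be the normalizing constant in line 4. Since $P_{T+1}(A^*)\le1$,
$$-\alpha\sum_tt\,h_t((y_t)_{A^*})\le\log\binom d{s^*}+\sum_t\log Z_t.$$
Condition on the past. Put $x_A=(y_t)_A-w_t$ and $Y_A=\langle g_t,x_A\rangle+(\lambda-\nu)\|x_A\|^2$. Jensen's inequality, the Gaussian moment generating function and $\alpha t\sigma^2/2\le\nu$ give
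$$\mathbb E_{\xi_t}\log Z_t\le\log\mathbb E_{A\sim P_t}e^{-\alpha tY_A}.$$
We have $\mathbb E_{P_t}Y_A=(\lambda-\nu)V_t$. Also $\|x_A\|_1\le2s^*R$ and $\|x_A\|_\infty\le R$, so $|Y_A|\le6s^*GR$. By Hoeffding's lemma, the right side is at most $-\alpha t(\lambda-\nu)V_t+18(\alpha ts^*GR)^2$. With $\Lambda=s^*\log(ed/s^*)$, it follows that
$$\mathbb E\sum_tt\big[-h_t((y_t)_{A^*})+(\lambda-\nu)V_t\big]\le\frac{T\sigma^2\Lambda}{2\nu}+\frac{36\nu T^2(s^*GR)^2}{\sigma^2}. \tag{B.2}$$

**Step 3: the coefficients.** By separability, $(y_t)_{A^*}$ performs projected gradient descent on the $2\lambda$-strongly convex functions $h_t$. The feasible set is the box $[-R,R]^{A^*}$, which contains $\theta^*$. With $d_t=\|(y_t)_{A^*}-\theta^*\|^2$, strong convexity and nonexpansiveness of the projection give
$$h_t((y_t)_{A^*})-h_t(\theta^*)\le\frac{\|(\nabla h_t(y_t))_{A^*}\|^2}{2\lambda(t+1)}+\frac{\lambda(t-1)}2d_t-\frac{\lambda(t+1)}2d_{t+1}.$$
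Each entry of $\nabla h_t(y_t)-\xi_t$ is determined by the past and has magnitude at most $4G$. Multiply by $t$ and sum. The distance terms telescope, leaving
$$\mathbb E\sum_tt\big[h_t((y_t)_{A^*})-h_t(\theta^*)\big]\le\frac{Ts^*(\sigma^2+16G^2)}{4\nu}. \tag{B.3}$$

**Step 4: combining the bounds.** Add (B.2) and (B.3), and apply (B.1). Convexity and $\sum_tt\ge T^2/2$ yield
$$\nu^2\,\mathbb E\|\bar w-\theta^*\|^2\le2s^*\varepsilon^2+\frac{\sigma^2(2\Lambda+s^*)}T+\frac{144(\nu s^*GR)^2}{\sigma^2}+\frac{16s^*G^2}T.$$
Substitute $\sigma^2=2TG^2/(n^2\rho)$, $\nu R\le G/3$ and $T\ge8s^*(n^2\rho)^2$. The right side is at most $2s^*\varepsilon^2+9G^2\Lambda/(n^2\rho)$. The theorem follows from $\nu\ge\omega\mu/6$ and $\|\mathcal H_{s^*}(\bar w)-\theta^*\|\le2\|\bar w-\theta^*\|$. $\square$

### B.3 Proof of Proposition 5.6

Let $\zeta=R/(\kappa n\sqrt\rho)$. For each $s^*$-set, take a $\zeta$-net of the vectors in $\Theta$ supported on it. The union $\mathcal N$ of these nets can be chosen with $|\mathcal N|\le(3d\kappa n\sqrt\rho)^{s^*}$.

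The score $q(\theta)=\|\mathcal H_{2s^*}(\nabla L_S(\theta))\|$ is a norm of the gradient, and it has sensitivity at most $2G/n$. Sample $\hat\theta\in\mathcal N$ with probability proportional to $\exp(-q(\theta)/K)$, where $K=4G/(n\sqrt{2\rho})$. By [McSherry and Talwar, 2007], this is $\sqrt{2\rho}$-differentially private, hence $\rho$-zCDP, and for all $x\ge0$,
$$\mathbb P\Big[q(\hat\theta)>\min_{\mathcal N}q+K(\log|\mathcal N|+x)\Big]\le e^{-x}.$$

For every $\theta\in\mathcal N$, the lower curvature bound along $\theta-\theta^*$ gives
$$\mu\|\theta-\theta^*\|\le q(\theta)+\sqrt{2s^*}\,\varepsilon.$$
Some net point $\theta'$ lies within $\zeta$ of $\theta^*$ on a common support of size $s^*$. On any $s^*$ coordinates, the gradients at $\theta'$ and $\theta^*$ differ by at most $\beta\zeta\le G/(n\sqrt\rho)$ in norm. Hence
$$\min_{\mathcal N}q\le\sqrt{2s^*}\,\varepsilon+\sqrt2\,G/(n\sqrt\rho).$$
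Combining the three displays and integrating the tail proves the claim. $\square$
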